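# Sharp inefficiency of weighted spline regularization under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider weighted Tikhonov regularization with cubic B-splines on equidistant knots. The data are equidistant observations of a function with $\|f''\|_{L^2}\le1$, with Gaussian errors whose standard deviations $\sigma_i\in[\rho^{-1},1]$ are known and otherwise arbitrary. Each weight is a fixed function of the corresponding $\sigma_i$, and the number of knots and the regularization parameter are tuned optimally. For large samples we determine, up to absolute constants, the worst ratio of the maximal $L^2$ risk to the minimax risk for the same noise levels. It is $\rho^{8/5}$ for equal weights, $\rho$ for inverse-variance weights, and $\rho^{8/9}$ for the best of the weights $(k+\sigma_i)^{-2}$ proposed by Hu. The smallest order among all weight functions is $\rho^{2/3}$, attained by $\sigma_i^{-2}+\rho^{2/3}$. For the derivative the four exponents are $4/5$, $2/3$, $4/7$ and $2/5$.

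**Keywords:** B-spline function; heteroscedasticity; minimax risk; numerical differentiation; weight coefficients

**Mathematics Subject Classification:** 41A15, 62C20, 62G08

## 1. Introduction

We study the heteroscedastic model

$$y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad x_i=\frac{i-1/2}{N},\quad i=1,\dots,N, \tag{1.1}$$

where $f\in W^{2,2}(0,1)$, the $\varepsilon_i$ are independent standard normal variables, and the noise levels $\sigma_i\in[\rho^{-1},1]$ are known. The task is to reconstruct $f$ and $f'$.

Penalized splines with few knots are a standard tool for this task [1]. Zhang, Cheng and Zhong [2] used them for online numerical differentiation. Hu [3] added weights, argued that $w_i=\sigma_i^{-2}$ approximately minimizes the variance of the spline coefficients, and recommended $w_i=(k+\sigma_i)^{-2}$ with a small constant $k$. Such a rule suits online computation, since each weight is known when its observation arrives. However, the error bound in [3] involves $w_{\max}/w_{\min}$ and $\max_i\sigma_i^2$, and it is smallest when all weights are equal. It cannot tell us which rule to use.

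Earlier results concern two regular situations. If $\sigma$ is a fixed smooth function of $x$, the sharp minimax risk can be attained without using $\sigma$ [4]. If $\sigma$ also depends on an auxiliary covariate, Efromovich [5] attains it with a series estimator whose inverse-variance weights are divided by their conditional mean. For splines, equivalent kernel theory describes how a smooth design density and smooth weights change the local bandwidth [6, 7]. These results are not uniform over noise levels that vary on the scale of the bandwidth. Rapid variation is a feature of the examples in [3], where $\sigma$ completes 75 periods over 300 observations.

In this paper we ask how far the optimally tuned estimator can be from the minimax risk when the noise levels are arranged arbitrarily, and which weight rule makes this loss smallest. The question is a nonparametric relative of the inefficiency problem of Bloomfield and Watson [8]. It differs from optimality over a class of sampling schemes, as proved for kernel ridge regression under covariate shift in [9], because every noise profile is compared with its own minimax risk. We find the exact powers of $\rho$, which appear to be new. In particular, adding a constant to $\sigma_i^{-2}$ gives a smaller worst-case loss than adding a constant to $\sigma_i$, once $\rho$ is large.

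Section 2 states the result. Section 3 estimates the deterministic and random errors. Section 4 selects the parameters and proves the upper bounds. Section 5 constructs the noise profiles for the lower bounds, and Section 6 concludes.

## 2. Problem statement and main result

Throughout, $r\in\{0,1\}$ is the order of the derivative to be reconstructed, and

$$s=4-2r,\qquad T=\rho^2,\qquad t_i=\sigma_i^{-2}\in[1,T],\qquad h=(NT)^{-1/5}.$$

We call $t_i$ the precision and $(t_i)$ the profile. The norm of $L^2(J)$ is $\|\cdot\|_J$, with the subscript omitted for the whole interval. We also write $\langle u,v\rangle_N=N^{-1}\sum_i u(x_i)v(x_i)$, with norm $\|\cdot\|_N$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1. Regularized solution

For $1\le M\le N$, let $\mathcal V_M$ be the space of cubic splines on $[0,1]$ with equidistant knots and mesh size $d=1/M$. We include the smoothing spline by allowing $M=\infty$, with $\mathcal V_\infty=W^{2,2}(0,1)$ and $d=0$. For weights $w_i>0$ and $\alpha>0$, put

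$$f_N=Sy=\arg\min_{g\in\mathcal V_M}\Big(\frac1N\sum_{i=1}^N w_i(g(x_i)-y_i)^2+\alpha\|g''\|^2\Big). \tag{2.1}$$

Equivalently, $a(f_N,v)=N^{-1}\sum_iw_iy_iv(x_i)$ for all $v\in\mathcal V_M$, where

$$a(u,v)=\frac1N\sum_{i=1}^Nw_iu(x_i)v(x_i)+\alpha\int_0^1u''v''.$$

Write $Sf$ for the solution with exact data. Over $\mathcal F=\{f\in W^{2,2}(0,1):\|f''\|\le1\}$, the maximal risk is

$$R=\sup_{f\in\mathcal F}\mathbb E\|f_N^{(r)}-f^{(r)}\|^2=\mathsf B+\mathsf V,$$

$$\mathsf B=\sup_{f\in\mathcal F}\|(Sf-f)^{(r)}\|^2,\qquad \mathsf V=\mathbb E\|(f_N-Sf)^{(r)}\|^2 .$$

Let $R^*$ be the infimum of the maximal risk over all estimators of $f^{(r)}$, for the same profile.

### 2.2. Weight rules

**Definition 1.** A weight rule is a function $w:[1,T]\to(0,\infty)$, applied as $w_i=w(t_i)$. It may depend on $\rho$ and $r$, but not on $N$ or on the profile. Its inefficiency is

$$\mathcal E_r(w)=\limsup_{N\to\infty}\ \sup_{(t_i)\in[1,T]^N}\ \inf_{M,\alpha}\ \frac{R}{R^*},$$

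where $M\in\{1,\dots,N\}\cup\{\infty\}$ and $\alpha>0$.

**Theorem 1.** *In model (1.1), for all $\rho\ge1$ and $r\in\{0,1\}$:*

(i) *For $w\equiv1$, $\mathcal E_r(w)\asymp T^{s/5}$.*

(ii) *For $w(t)=t$, $\mathcal E_r(w)\asymp T^{s/(s+4)}$.*

(iii) *For $w^{[k]}(t)=(k+t^{-1/2})^{-2}$, $\inf_{k\ge0}\mathcal E_r(w^{[k]})\asymp T^{s/(s+5)}$. This order is attained by $k=\rho^{-5/(s+5)}$.*

(iv) *Over all weight rules, $\inf_w\mathcal E_r(w)\asymp T^{s/(s+8)}$. This order is attained by $w(t)=t+T^{4/(s+8)}$.*

**Table 1.** Inefficiency and parameter selection.

| Weights | Function $f$ | Derivative $f'$ |
|---|---|---|
| $1$ | $\rho^{8/5}$ | $\rho^{4/5}$ |
| $\sigma_i^{-2}$ | $\rho$ | $\rho^{2/3}$ |
| $(k+\sigma_i)^{-2}$ | $\rho^{8/9}$, with $k=\rho^{-5/9}$ | $\rho^{4/7}$, with $k=\rho^{-5/7}$ |
| $\sigma_i^{-2}+c$ | $\rho^{2/3}$, with $c=\rho^{2/3}$ | $\rho^{2/5}$, with $c=\rho^{4/5}$ |

## 3. Error estimation

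We use two standard estimates. Let $J$ be an interval with $N|J|\ge C_0$, where $C_0$ is a large absolute constant. Every cubic polynomial $p$ satisfies

$$\frac1N\sum_{x_i\in J}p(x_i)^2\asymp\|p\|_J^2\asymp|J|\max_Jp^2,\qquad |J|\,\|p'\|_J\lesssim\|p\|_J. \tag{3.1}$$

Only the first relation needs the condition on $N|J|$. For $C_0/N\le b\le|J|$ and $g\in W^{2,2}(J)$, Taylor's formula on subintervals of length comparable to $b$ then gives

$$b^{2r}\|g^{(r)}\|_J^2+b^{2r+1}\max_J|g^{(r)}|^2\lesssim\frac1N\sum_{x_i\in J}g(x_i)^2+b^4\|g''\|_J^2. \tag{3.2}$$

The next two lemmas, obtained by standard arguments, locate the minimax risk.

**Lemma 1.** *Let $\mu$ be a finite measure on $J$, not concentrated at one point, and let $p$ be the $\mu$-least squares line of $g\in W^{2,2}(J)$. Then $\max_J|(g-p)^{(r)}|\le|J|^{3/2-r}\|g''\|_J$.*

*Proof.* The slope of $p$ is the mean of the difference quotients $(g(x)-g(z))/(x-z)$ with weight $(x-z)^2d\mu(x)d\mu(z)$. Hence $g'-p'$ has a zero. So does $g-p$, whose $\mu$-mean vanishes. Integrate from these zeros. □

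For a dyadic number $\ell=2^{-j}$, divide $[0,1]$ into intervals $J$ of length $\ell$ and put

$$\lambda_J=\min\Big\{\sum_{x_i\in J}t_ip(x_i)^2:\ p\text{ linear},\ \|p\|_J=1\Big\},\qquad \Lambda(\ell)=\sum_J\lambda_J^{-1}.$$

If $N\ell\ge C_0$, then $N\lesssim\lambda_J\lesssim NT$. Let $\Pi$ fit a line on each $J$ by least squares with weights $t_i$.

**Lemma 2.** *If $N\ell\ge C_0$, then $R^*\lesssim\ell^s+\ell^{-2r}\Lambda(\ell)$. For $N\ge N_0(T)$, every profile has a dyadic $\ell$ with*

$$h\le\ell\lesssim N^{-1/5},\qquad\Lambda(\ell)\le\ell^4,\qquad R^*\asymp\ell^s. \tag{3.3}$$

*Proof.* Estimate $f^{(r)}$ by $(\Pi y)^{(r)}$, differentiating piecewise. Its squared bias is at most $\ell^s$ by Lemma 1. Its integrated variance on $J$ is $\lesssim\ell^{-2r}/\lambda_J$. This proves the first claim.

Let $\ell$ be the smallest dyadic number with $\ell\ge h$ and $\Lambda(\ell)\le\ell^4$. Since $\Lambda(\ell)\lesssim1/(N\ell)$, it exists and is $\lesssim N^{-1/5}$. We have $\Lambda(\ell/2)\gtrsim\ell^4$. This follows from minimality if $\ell/2\ge h$, and from $\Lambda(\ell/2)\gtrsim h^5/\ell$ otherwise.

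On each interval $J$ of length $\ell/2$, multiply a minimizer in the definition of $\lambda_J$ by a rescaled smooth cutoff with values in $[0,1]$. The result $g_J$ is supported in $J$ and satisfies

$$\sum_it_ig_J(x_i)^2\le\lambda_J,\qquad\|g_J''\|\lesssim\ell^{-2},\qquad\|g_J^{(r)}\|\gtrsim\ell^{-r}.$$

Set $\beta_J^2=c\ell^4/(\lambda_J\Lambda(\ell/2))$ with $c$ small. Every sum $\sum_J\pm\beta_Jg_J$ lies in $\mathcal F$. Changing one sign gives Kullback–Leibler divergence at most $2\beta_J^2\lambda_J\le1$, so each sign is misidentified with probability bounded below. Assouad's argument [10] yields $R^*\gtrsim\sum_J\beta_J^2\|g_J^{(r)}\|^2\gtrsim\ell^s$. □

We now estimate the deterministic part.

**Theorem 2.** *Suppose $1\le w_i\le K$, $M\le N/C_0$ and $b:=\max(d,\alpha^{1/4})\le1$. Then*

$$\mathsf B\lesssim b^s+Kd^5b^{s-5}. \tag{3.4}$$

*Proof.* Rescale to $[0,M]$, so that the knots are the integers. After normalization,

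$$a(u,v)=\int uv\,d\mu+\Gamma\int u''v'',\qquad\mu=\frac MN\sum_iw_i\delta_{Mx_i},\qquad\Gamma=\frac\alpha{d^4}. \tag{3.5}$$

With $L=b/d$ and $\|f''\|\le1$, we must show $\|(Sf-f)^{(r)}\|^2\lesssim L^s+KL^{s-5}$.

**Step 1: An interpolant adapted to the weights.** For a cell $J=[j-1,j]$, let $J^m$ be the set of points of $[0,M]$ within distance $m$ of $J$. Call $J$ *stiff* if

$$\min_c\int_{J^6}(x-c)^2d\mu>L^4,$$

and *soft* otherwise. Let $\Omega$ be the union of the stiff cells. For soft $J$, let $c_J$ be the minimizer. Among the points $c_J$ with $J$ soft and $c_J\in J^1$, choose a maximal set $\Xi$ with mutual distances at least 3. Then

$$\int_J\min(1,\operatorname{dist}(x,\Xi))^2d\mu\le L^4\quad\text{for every soft }J. \tag{3.6}$$

Indeed, if $c_J\notin J^1$, then $\mu(J)\le L^4$. Otherwise some $c_{J'}\in\Xi$ lies within distance 3 of $c_J$, and $J\subset(J')^6$.

Let $Q$ be a standard local quasi-interpolant [11]. It is a projector onto the splines, and $Qg$ on $J$ depends only on $g$ on $J^3$, boundedly in the maximum norm. Let $\phi_c$ be the B-spline centered at a knot nearest to $c$. Define

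$$Ig=Qg+\sum_{c\in\Xi}(g-Qg)(c)\,\frac{\phi_c}{\phi_c(c)}.$$

Then $I$ reproduces splines, $Ig=g$ on $\Xi$, and $Ig$ on $J$ depends boundedly on $g$ on $J^6$ only. Therefore

$$\|g-Ig\|_{W^{2,2}(J)}\lesssim\delta_J(g):=\inf_{v\text{ spline}}\|g''-v''\|_{J^6}.$$

Using (3.6) on soft cells and $\mu(J)\lesssim K$ on stiff cells, we obtain

$$\begin{aligned}\int_{\Omega^c}(g-Ig)^2d\mu+L^4\|(g-Ig)''\|^2&\lesssim L^4\sum_J\delta_J(g)^2,\\ \int_\Omega(g-Ig)^2d\mu&\lesssim K\sum_J\delta_J(g)^2.\end{aligned} \tag{3.7}$$

If $\Gamma\le1$, comparison with $If$ in (2.1) gives $\int(Sf-If)^2d\mu\lesssim K$, and (3.1) finishes the proof. From now on, $\Gamma=L^4$.

**Step 2: A weighted energy estimate.** We claim that a spline $v$ which is $a$-orthogonal to all splines vanishing on $\Omega$ satisfies

$$\|v^{(r)}\|^2\lesssim L^{s-5}a(v,v). \tag{3.8}$$

We may assume $\Omega\ne\emptyset$ and $a(v,v)=1$. If $J$ is stiff, every linear $p$ satisfies $\int_{J^6}p^2d\mu\gtrsim L^4\max_{J^6}(p^2+p'^2)$. Apply this to the least squares line of $v$ on $J^6$. Lemma 1, Taylor's formula and summation give

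$$\sum_{\operatorname{dist}(J,\Omega)\le20}\max_J(v^2+v'^2)\lesssim L^{-4}. \tag{3.9}$$

Call the components $G$ of $\{x\in[0,M]:\operatorname{dist}(x,\Omega)>7\}$ *gaps*. They have length at least 1. An endpoint at distance 7 from $\Omega$ is *inner*; any other endpoint is $0$ or $M$.

On a gap $(e,e')$ with two inner endpoints, let $\psi_0(x)=(x-e)(e'-x)/(e'-e)$. On a gap with one inner endpoint $e$, let $\psi_0(x)=|x-e|$. Put $\psi_0=0$ elsewhere, and remove its corners by setting

$$\psi(x)=\psi_0(x)+\tfrac14\sum_{e\text{ inner}}(1-|x-e|)_+^2 .$$

Then $\psi\in W^{2,\infty}$, $|\psi'|+|\psi''|\lesssim1$, and $\psi=0$ within distance 6 of $\Omega$. In particular, $I(\psi v)=0$ on $\Omega$.

We estimate $\delta_J(\psi v)$ by the superapproximation device of Nitsche and Schatz [12]. Write $(\psi v)''=\psi v''+(2\psi'v'+\psi''v)$. For $J=[j-1,j]$ we may subtract $\psi(j)v''$ and any constant.

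If $\operatorname{dist}(J,\Omega)\ge14$, then $J^6$ lies in a gap $G$, and the bracket has derivative $2\psi'v''+3\psi''v'$ there. Thus

$$\delta_J(\psi v)\lesssim\|v''\|_{J^6}+|G|^{-1}\|v'\|_{J^6}.$$

For the other cells, $\delta_J(\psi v)\lesssim\|v\|_{W^{2,2}(J^6)}$. Also $|G|^{-2}\|v'\|_G^2\lesssim v'(e)^2+\|v''\|_G^2$, where $e$ is an inner endpoint. By (3.9), $\sum_J\delta_J(\psi v)^2\lesssim L^{-4}$. Orthogonality and (3.7) now give

$$|a(v,\psi v)|=|a(v,\psi v-I(\psi v))|\lesssim1. \tag{3.10}$$

On the other hand,

$$a(v,\psi v)=\int\psi v^2d\mu+L^4\int\psi v''^2+L^4\int(2\psi'v'v''+\psi''vv'').$$

By (3.9), replacing $\psi$ by $\psi_0$ in the last term, with piecewise derivatives, changes it by $O(1)$. Since $\psi_0''$ is constant on a gap,

$$\int_G(2\psi_0'v'v''+\psi_0''vv'')=\big[\psi_0'v'^2+\psi_0''vv'\big]_{\partial G}-2\psi_0''\|v'\|_G^2 .$$

The terms at inner endpoints are controlled by (3.9). What remains is a nonnegative number $\tau_G$. It equals $4\|v'\|_G^2/|G|$ if both endpoints are inner, and $v'^2$ at the other endpoint if only one is.

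Fix an inner endpoint $e$ of each gap and put

$$E_G=\int_G\psi_0(v^2+L^4v''^2)\,dx+L^4\big(\tau_G+v(e)^2\big).$$

By (3.1), $\int\psi_0v^2dx\lesssim\int(1+\psi_0)v^2d\mu$. Hence (3.9) and (3.10) imply $\sum_GE_G\lesssim1$.

**Step 3: Proof of (3.8).** Outside the gaps, (3.9) suffices. In the gaps we use Hardy's inequality

$$\int_0^\ell(g-g(\ell))^2\le4\int_0^\ell x^2g'^2 .$$

Suppose $|G|\le L$. Then $\|v'\|_G^2\lesssim L^{-3}E_G$, directly if both endpoints are inner and by Hardy's inequality otherwise. Consequently

$$\|v\|_G^2\lesssim Lv(e)^2+L^2\|v'\|_G^2\lesssim L^{-1}E_G.$$

Suppose $|G|>L$, and cut $G$ into intervals $U$ with $L/2\le|U|\le L$. On the unit interval,

$$\|g\|^2+\|g'\|^2\lesssim\int_0^1\min(x,1-x)(g^2+g''^2).$$

To see this, bound $g(1/2)$ and $g'(1/2)$ using the middle third, and apply Hardy's inequality to $g'$ on each half. Since $\operatorname{dist}(x,\partial U)\le2\psi_0(x)$ on $U$, rescaling and summing give $\|v^{(r)}\|_G^2\lesssim L^{-1-2r}E_G$. As $s-5=-1-2r$, (3.8) follows.

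**Step 4: Splitting the error.** For every spline $z$,

$$a(Sf-If,z)=\int_\Omega(f-If)z\,d\mu+\Big(\int_{\Omega^c}(f-If)z\,d\mu-L^4\int(If)''z''\Big).$$

Write $Sf-If=v+v_1$, where $v$ and $v_1$ represent the two functionals on the right. By (3.7), $a(v,v)\lesssim K$ and $a(v_1,v_1)\lesssim L^4$. Estimate (3.8) applies to $v$ and gives $\|v^{(r)}\|^2\lesssim KL^{s-5}$. By (3.2), $\|v_1^{(r)}\|^2\lesssim L^s$. Finally, $\|(f-If)^{(r)}\|\lesssim1$. □

**Remark 1.** For $r=0$, the bound in [3, Theorem 2], stated at the observation points, has order $\alpha+Kd^4$. In (3.4) the term containing $K$ is smaller by the factor $d/b$. Lemma 4 below shows that this factor is sharp.

Next we estimate the random part.

**Theorem 3.** *Let $\ell$ satisfy (3.3), let $\alpha=A\ell^4\le1$ with $A\ge1$, and let $N\ge N_0(T)$.*

(a) *If $t_i/\kappa\le w_i\le t_i$, then $\mathsf V\lesssim\ell^s(\kappa+T/A)$. If also $d\ge C_1\ell$, for a suitable absolute constant $C_1\ge1$, then $\mathsf V\lesssim\kappa\ell^s$.*

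(b) *If $w_i=1+t_i/A$, then $\mathsf V\lesssim\ell^s(A^{s/4}+T/A^2)$.*

*Proof.* Give $\mathcal V_M$ the inner product $a$, and let $k_i$ represent evaluation at $x_i$. Define maps into $L^2$ by $\mathcal Dg=g^{(r)}$ and $\Pi_rg=(\Pi g)^{(r)}$. Since $f_N=N^{-1}\sum_iw_iy_ik_i$ and $N^{-1}\sum_iw_i\,k_i\otimes k_i\le\mathrm{Id}$,

$$\mathsf V=\frac1{N^2}\sum_i\frac{w_i^2}{t_i}\|\mathcal Dk_i\|^2,\qquad\frac1N\sum_iw_i\|\mathcal Dk_i\|^2\le\|\mathcal D\|_{HS}^2, \tag{3.11}$$

where $HS$ denotes the Hilbert–Schmidt norm.

Assume only that $w_i\ge t_i/\kappa$. On each dyadic interval $J$, the map $\Pi$ has rank at most two and $\|\Pi g\|_J^2\le N\kappa\lambda_J^{-1}a(g,g)$. By Lemma 1, the functional $g\mapsto(g-\Pi g)^{(r)}(x)$ has squared norm at most $\ell^{s-1}/\alpha$. Since $N\ell^5\ge1/T$,

$$\|\Pi_r\|_{HS}^2\lesssim N\kappa\ell^s,\qquad\|\mathcal D-\Pi_r\|_{HS}^2\le\ell^{s-1}/\alpha\le N\ell^sT/A. \tag{3.12}$$

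In case (a), (3.11) gives $\mathsf V\le N^{-1}\|\mathcal D\|_{HS}^2$, and the first bound follows. If $d\ge C_1\ell$, then Lemma 1 and (3.1) give

$$\|(\mathcal D-\Pi_r)g\|\le\ell^{2-r}\|g''\|\le\tfrac12\|\mathcal Dg\|.$$

Thus $\|\mathcal D\|_{HS}\le2\|\Pi_r\|_{HS}$, which proves the second bound.

In case (b), (3.12) holds with $\kappa=A$, and $w_i^2/t_i\le1+2w_i/A$. Let $E$ and $E_0$ send $g$ to the sampled values of $g$ and $\Pi g$, with target norm $\|\cdot\|_N$. By (3.11),

$$N\mathsf V\le\|\mathcal DE^*\|_{HS}^2+2A^{-1}\|\mathcal D\|_{HS}^2.$$

We have $\|E_0\|_{HS}^2\lesssim NA\ell^4$ as in (3.12). Moreover, $\|E-E_0\|_{op}^2\lesssim1/A$ by Lemma 1, and $\|\mathcal D\|_{op}^2\lesssim\alpha^{-r/2}$ by (3.2). Hence

$$\begin{aligned}\|\mathcal DE^*\|_{HS}^2&\lesssim\|\mathcal D\|_{op}^2\|E_0\|_{HS}^2+\|\mathcal D\|_{HS}^2\|E-E_0\|_{op}^2\\&\lesssim NA^{s/4}\ell^s+A^{-1}\|\mathcal D\|_{HS}^2.\end{aligned}$$

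Inserting $\|\mathcal D\|_{HS}^2\lesssim N\ell^s(A+T/A)$ proves (b). □

## 4. Parameters selection

We prove the upper bounds in Theorem 1. Let $N$ be large in terms of $T$, fix a profile, and take $\ell$ from (3.3). Multiplying the weights and $\alpha$ by the same constant does not change $f_N$.

For (i), (ii) and (iv), take $M=\lceil T^{1/5}/h\rceil$. The weights below lie in $[1,2T]$ and $\alpha\gtrsim h^4$, so Theorem 2 gives $\mathsf B\lesssim\alpha^{s/4}$.

*Equal weights.* The variance is at most its value for the profile $t_i\equiv1$. Apply Theorem 3(a) to that profile, with $T=\kappa=A=1$. For the resulting $\alpha\asymp N^{-4/5}$,

$$R\lesssim N^{-s/5}=T^{s/5}h^s\lesssim T^{s/5}R^*.$$

*Inverse-variance weights.* Take $\alpha=A\ell^4$ with $A=T^{4/(s+4)}$. Theorem 3(a) gives

$$R/R^*\lesssim A^{s/4}+T/A=2T^{s/(s+4)}.$$

*The rule in (iv).* Take $A=T^{4/(s+8)}$, $w_i=1+t_i/A$ and $\alpha=A\ell^4$. Theorem 3(b) gives

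$$R/R^*\lesssim A^{s/4}+T/A^2=2T^{s/(s+8)}.$$

*The rule in (iii).* Normalize it as $w(t)=(k+1)^2/(k+t^{-1/2})^2$, and put $K=w(T)$. For every $k\ge0$,

$$\max(1,\,Kt/T)\le w(t)\le\min(t,K),\qquad w(t)\ge\tfrac14\min(t,K). \tag{4.1}$$

The first inequalities hold because $w$ is increasing and $w(t)/t$ is nonincreasing. The last follows from $w(t)^{-1/2}\le K^{-1/2}+t^{-1/2}$.

For $k=\rho^{-5/(s+5)}$ we have $K\asymp T^{5/(s+5)}$. Choose $C_1\ell\le d\le2C_1\ell$ and $\alpha=K^{4/5}d^4$. Theorem 2 and Theorem 3(a), with $\kappa=T/K$, give

$$R/R^*\lesssim K^{s/5}+T/K\asymp T^{s/(s+5)}.$$

**Remark 2.** All four choices have $M=O(N^{1/5})$ for fixed $\rho$, which is the order of storage in [2, 3]. For the rule in (iv), the choice of $M$ does not depend on the profile.

## 5. An extremal example

We first isolate three sources of error and then combine them in one profile.

### 5.1. Three sources of error

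**Lemma 3.** *We always have $\mathsf B\gtrsim d^s$. If $w_i=1$ on an interval $U$ of length $\ell\le\alpha^{1/4}$, and $N\ell$ is large enough, then $\mathsf B\gtrsim\ell^s$.*

*Proof.* For the first bound, let $f$ be a fixed smooth bump rescaled to one cell, with $\|f''\|=1$. Then $\|(f-p)^{(r)}\|^2\gtrsim d^s$ on that cell for every cubic $p$.

For the second, rescale the bump to an interval of length $\theta\ell$ inside $U$. Then $\|f^{(r)}\|^2\asymp(\theta\ell)^s$ and $a(Sf,Sf)\le\|f\|_N^2\lesssim(\theta\ell)^4$. By the maximum norm bound in (3.2), the squared norm of $(Sf)^{(r)}$ on the support of $f$ is $\lesssim\theta^5\ell^s$. Take $\theta$ to be a small absolute constant. □

The second source is the growth of Schoenberg's cubic eigenspline [13]. Put $q=2+\sqrt3$ and $\eta_j=\epsilon q^{-j}$, where $\epsilon$ is a small absolute constant chosen in the next proof.

**Lemma 4.** *Let $M<\infty$ and $L=\lceil\max(1,\alpha^{1/4}/d)\rceil$. Let $m$ be the largest integer with $L^4q^{2m}\le\epsilon^3K$, and suppose $m\ge2$ and $Nd\eta_m\ge C_0$. Measure position from some knot in units of $d$. Suppose that $[-3,m+L+3]$ lies in the domain, and that the weights there equal $1$ except on intervals*

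$$Z_1\subset[0,1],\quad|Z_1|\ge\tfrac14,\qquad Z_j\subset[j-4\eta_j,j],\quad|Z_j|\ge\eta_j\quad(2\le j\le m),$$

*where they equal $K$. Then $\mathsf B\gtrsim Kd^sL^{s-5}$, whatever the weights are elsewhere.*

*Proof.* Use the scaling (3.5), with the origin at the chosen knot. For a cubic spline $u$, set $U_j=u(j)$ and $P_j=u''(j)+q^{-1}u''(j-1)$. Since $q+q^{-1}=4$, the three-moment equation reads

$$P_{j+1}+qP_j=6(U_{j+1}-2U_j+U_{j-1}). \tag{5.1}$$

Let $\omega$ be the cubic spline with $\omega(j)=0$ and $\omega''(j)=(-q)^j$. Take $f=\chi\omega$, where $\chi$ is a fixed smooth cutoff equal to 1 on $[0,1]$ and supported in $[-1,3/2]$. Then $\|f''\|\lesssim1$. Put $u=Sf$. Until $\epsilon$ is fixed, the constants do not depend on it.

**Step 1: The first knot values are small.** Delete from the B-spline expansion of $\omega$ all terms vanishing on $[0,m]$. The resulting spline is supported in $[-3,m+3]$, and its objective value is

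$$\lesssim K\sum_{j=2}^m\eta_j^3q^{2j}+L^4q^{2m}\lesssim\epsilon^3K.$$

The objective value of $u$ is no larger. Therefore $u-\omega$ and its first two derivatives are $O(\epsilon)$ on $[0,1]$. In particular, $U_0,U_1=O(\epsilon)$ and $P_1=-2\sqrt3+O(\epsilon)$. Also each $Z_j$, $j\ge2$, contains a point where $|u|\lesssim\epsilon q^{j/2}$.

Put $Y=\sum_{j=0}^mq^{-j}|U_j|$. Iterating (5.1) forward gives $|P_j|\lesssim q^j(1+Y)$ for $1\le j\le m$. The same bound follows for $|u''(j)|$, and then for $|u'|$ on $[j-1,j]$. Hence

$$|U_j|\lesssim\epsilon q^{j/2}+\epsilon(1+Y),\qquad 2\le j\le m.$$

Summation gives $Y\lesssim\epsilon(1+Y)$, so $Y\lesssim\epsilon$ for small $\epsilon$.

**Step 2: The later knot values vary slowly.** Let $n_r=\|u^{(r)}\|_{[m,m+L]}$ and $G=\max_{m\le j<m+L}|U_{j+1}-U_j|$. Write $\nabla$ for the forward difference. Test the normal equations with the B-splines supported in $[m,m+L]$. If there are any, then $\Gamma\asymp L^4$, and we obtain

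$$|\nabla^4U_j|\lesssim L^{-4}\|u\|_{[j,j+4]},\qquad m\le j\le m+L-4.$$

Every sequence on $\{m,\dots,m+L\}$ satisfies

$$G^2\lesssim L^{2r-3}\sum|\nabla^rU_j|^2+L^5\sum|\nabla^4U_j|^2,$$

where the sums use only entries in this range. This follows by writing the sequence as a cubic polynomial plus its discrete Taylor remainder. Consequently $G^2\lesssim L^{2r-3}n_r^2+L^{-3}n_0^2$. Since $n_0^2\lesssim LU_m^2+L^2n_1^2$ and $|U_m|\le q^mY$, for both values of $r$ we get

$$G\lesssim L^{r-3/2}n_r+\epsilon q^m.$$

**Step 3: Conclusion.** Iterate (5.1) backward from $m+L$. Using $|U_j|\le|U_m|+(j-m)G$ for $j>m$, and $|P_{m+L}|\lesssim n_r$, we find

$$1\lesssim|P_1|\lesssim\sum_{j=0}^{m+L}q^{-j}|U_j|+q^{-m-L}|P_{m+L}|\lesssim\epsilon+q^{-m}L^{r-3/2}n_r.$$

Fix $\epsilon$ small. Then $n_r^2\gtrsim q^{2m}L^{3-2r}\gtrsim KL^{s-5}$. As $f=0$ on $[m,m+L]$, rescaling proves the lemma. □

**Lemma 5.** *Let $n\ge2$, and let $J$ have length $\ell\ge16d$ with $N\ell\ge C_0n$. Suppose the observations in $J$ have precision $t$ and weight $w$, except possibly every $n$-th one, whose weight is at most $nw$. Then their contribution to $\mathsf V$ is*

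$$\gtrsim\frac{\ell^{-2r}}{Nt}\min(1,w\ell^4/\alpha)^2.$$

*Proof.* Choose two B-splines $g_1,g_2\in\mathcal V_M$ with equal knot spacing comparable to $\ell$ and disjoint supports in $J$. Let $g=g_1-\theta g_2$, where $\theta\asymp1$ makes the sum of $g$ over the non-exceptional points zero. Let the data vector $z$ equal $g$ at these points and zero elsewhere. Then $\|z\|_N^2\asymp\ell$ and $a(g,g)\lesssim w\ell+\alpha\ell^{-3}$.

For $u=Sz$ we have $a(u,g)=w\|z\|_N^2$ and $a(u,u)=w\langle z,u\rangle_N$. The Cauchy–Schwarz inequality gives

$$\langle z,u\rangle_N\ge\frac{w\|z\|_N^4}{a(g,g)}\gtrsim\ell\min(1,w\ell^4/\alpha).$$

Also $\langle z,u\rangle_N\lesssim\ell^{1/2+r}\|u^{(r)}\|$. For $r=1$ this holds because $z$ has sum zero. For $r=0$ it follows from $\|u\|_N\lesssim\|u\|$, since either $M\le N$ or $u$ is a natural cubic spline with knots $x_i$. Finally, by the Cauchy–Schwarz inequality again, the contribution to the variance is at least $t^{-1}\|u^{(r)}\|^2/(N\|z\|_N^2)$. □

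### 5.2. Proof of the lower bounds

Fix a rule, normalized by $w(1)=1$, and put $K=w(T)$. Two precisions $t_a,t_b\in[1,T]$, with $w(t_b)\ge1$, will be chosen below. Set $n=\lceil K/w(t_b)\rceil+1$. Describe the tuning parameters by

$$D=d/h,\qquad A=\alpha/h^4,\qquad H=\max(1,D,A^{1/4}).$$

Let $N$ be large in terms of $w$ and $T$. The profile has three zones, and precision $T$ outside them.

1. On $[0,1/3]$, intervals of length $h$ alternate between precisions $T$ and $t_a$.
2. On the next interval of length $1/(3n)$, every $n$-th observation has precision $T$, and the others have precision $t_b$.
3. Starting at $2/3$, there is an interval of length $Th$ with precision 1, followed by finitely many copies of the pattern in Lemma 4.

We arrange the copies so that Lemma 4 applies whenever $D\ge1/16$, $H\le T$ and $m\ge2$. In this range $m$ and $L$ are bounded in terms of $K$ and $T$. Fix an integer $p$ exceeding every value of $m+L+8$, and an integer $\nu$ exceeding every value of $6/\eta_m$.

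For given $m$ and a trial mesh size $d'$, one copy occupies $[-4,p-4]$ in units of $d'$. It has precision $T$ on $[1/4,3/4]$ and on $[j-3\eta_j,j-\eta_j]$, $2\le j\le m$, and precision 1 elsewhere. Place $\nu$ copies with origins $(p+1/\nu)d'$ apart.

If $|d'/d-1|\le\nu^{-2}(p+1)^{-1}$, one of these origins lies within $2d/\nu$ of a knot. Measured from that knot in units of $d$, all points of this copy move by at most $3/\nu\le\eta_m/2$. The hypotheses of Lemma 4 therefore hold. Finitely many pairs $(m,d'/h)$ cover the whole range, so zone 3 has length at most $C(w,T)h$.

Apply the first part of Lemma 2 with $8h\le\ell<16h$. Intervals inside zone 1 or outside the zones have $\lambda_J\gtrsim NT$. The $O(1/(nh))$ intervals inside zone 2 have $\lambda_J\gtrsim NT/n$. The remaining intervals have $\lambda_J\gtrsim N$, and their number is bounded in terms of $w$ and $T$. Since $Nh^4\to\infty$, we get $\Lambda(\ell)\lesssim h^4$ for large $N$. Together with (3.3), this gives

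$$R^*\asymp h^s.$$

It remains to bound $X=R/h^s$ from below for every $M$ and $\alpha$. If $H>T$, Lemma 3 gives $X\gtrsim T^s$, which suffices. Assume $H\le T$. Then

$$X\gtrsim H^s, \tag{5.2}$$

$$X\gtrsim KD^5H^{s-5}\qquad\text{if }D\ge1/16, \tag{5.3}$$

$$X\gtrsim\frac T{t_a}\min\Big(1,\frac{w(t_a)}A\Big)^2\qquad\text{if }D<1/16, \tag{5.4}$$

$$X\gtrsim\frac T{nt_b}H_b^{s-5},\qquad H_b=\max\big(1,D,(A/w(t_b))^{1/4}\big). \tag{5.5}$$

Indeed, (5.2) follows from Lemma 3 and $R\ge R^*$. If $m\ge2$, then (5.3) follows from Lemma 4 and $L\lesssim H/D$. If $m<2$, then $K\lesssim(H/D)^4$, and (5.3) follows from (5.2). For (5.4), sum Lemma 5 over the intervals of precision $t_a$ in zone 1. For (5.5), sum it over disjoint intervals of length $16hH_b$ in zone 2.

*Proof of (i).* Take $t_a=t_b=1$. By (5.2) and (5.5), $X\gtrsim H^s+TH^{s-5}\gtrsim T^{s/5}$.

*Proof of (ii).* Take $t_a=T^{4/(s+4)}$ and $t_b=1$. If $D\ge1/16$, then (5.2) and (5.3) with $K=T$ give $X\gtrsim T^{s/5}\ge T^{s/(s+4)}$. If $D<1/16$, use (5.2) when $A\ge t_a$ and (5.4) otherwise. This gives

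$$X\gtrsim\min(t_a^{s/4},T/t_a)=T^{s/(s+4)}. \tag{5.6}$$

*Proof of (iii).* Take the same $t_a$, and $t_b=K$. By (4.1), $n\le5$ and $w(t_b)\asymp K$.

If $A\ge K\max(1,D)^4$, then (5.5) gives $X\gtrsim(T/K)(K/A)^{(5-s)/4}\ge T/A$. With (5.2), this yields $X\gtrsim T^{s/(s+4)}$, which suffices. Otherwise, (5.5) gives

$$X\gtrsim(T/K)\max(1,D)^{s-5}. \tag{5.7}$$

Suppose $D<1/16$. If $K\le t_a$, then (5.7) gives $X\gtrsim T/t_a=T^{s/(s+4)}$. If $K>t_a$, then $w(t_a)\ge t_a/4$, and the argument for (5.6) applies.

Suppose $D\ge1/16$. Multiplying (5.3) and (5.7), and then using (5.2), gives

$$X^2\gtrsim TH^{s-5}\gtrsim TX^{(s-5)/s}.$$

Hence $X\gtrsim T^{s/(s+5)}$.

*Proof of (iv).* Take $t_a=t_b=1$, so that $n\lesssim1+K$ and $H_b=H$. If $D<1/16$, then (5.2) and (5.4) give

$$X\gtrsim H^s+TH^{-8}\gtrsim T^{s/(s+8)}.$$

If $D\ge1/16$, then (5.2), (5.3) and (5.5) give

$$X\gtrsim H^s+\Big(1+K+\frac T{1+K}\Big)H^{s-5}\gtrsim H^s+T^{1/2}H^{s-5}\gtrsim T^{s/10}.$$

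Since $s\ge2$, this is at least $T^{s/(s+8)}$. Theorem 1 is proved. □

## 6. Conclusions

For equidistant data with known Gaussian noise levels, we have determined the worst-case inefficiency of weighted cubic spline regularization over the Sobolev ball $\mathcal F$. Inverse-variance weights lose a factor of order $\rho$ for the function. The offset $k$ of [3] reduces this to $\rho^{8/9}$ when it is tuned together with the knots. The weights $\sigma_i^{-2}+\rho^{2/3}$ reduce it to $\rho^{2/3}$, and no fixed function of $\sigma_i$ gives a smaller order. The remaining loss belongs to the estimator (2.1): the discontinuous piecewise linear fit of Lemma 2 has bounded inefficiency with inverse-variance weights.

The lower bounds use profiles that depend on $N$, and they require $N$ to be large in terms of $\rho$ and the rule. They do not rank the rules for a particular profile or sample size. Sharp constants, nonuniform designs and estimated noise levels are not treated here.

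## References

1. G. Claeskens, T. Krivobokova, J. D. Opsomer, Asymptotic properties of penalized spline estimators, *Biometrika*, **96** (2009), 529–544.
2. J. Zhang, J. Cheng, M. Zhong, A Tikhonov regularization based algorithm for scattered data with random noise, arXiv:2105.00747.
3. L. Hu, A weighted online regularization for a fully nonparametric model with heteroscedasticity, *AIMS Math.*, **8** (2023), 26991–27008.
4. S. Efromovich, M. Pinsker, Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression, *Statist. Sinica*, **6** (1996), 925–942.
5. S. Efromovich, Nonparametric regression with the scale depending on auxiliary variable, *Ann. Statist.*, **41** (2013), 1542–1568.
6. B. W. Silverman, Spline smoothing: the equivalent variable kernel method, *Ann. Statist.*, **12** (1984), 898–916.
7. X. Wang, P. Du, J. Shen, Smoothing splines with varying smoothing parameter, *Biometrika*, **100** (2013), 955–970.
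8. P. Bloomfield, G. S. Watson, The inefficiency of least squares, *Biometrika*, **62** (1975), 121–128.
9. C. Ma, R. Pathak, M. J. Wainwright, Optimally tackling covariate shift in RKHS-based nonparametric regression, *Ann. Statist.*, **51** (2023), 738–761.
10. A. B. Tsybakov, *Introduction to nonparametric estimation*, New York: Springer, 2009.
11. L. L. Schumaker, *Spline functions: basic theory*, 3rd ed., Cambridge: Cambridge University Press, 2007.
12. J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.*, **28** (1974), 937–958.
13. I. J. Schoenberg, *Cardinal spline interpolation*, Philadelphia: SIAM, 1973.
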